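# Sharp Error Bounds for the Mixed-Integer Linear Relaxation of the Pooling Problem with Interchangeable Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pooling problem with binary variables combines fixed charges on input arcs with bilinear blending equations. Replacing these equations by their McCormick envelopes leaves a mixed-integer linear program. We determine the worst-case order of the resulting quality error when the number $\kappa$ of attributes is fixed, the pools come in groups with equal capacities and fixed charges, and each group has $r$ pools to spare. Every solution of the relaxation can be converted in polynomial time into a pooling solution with the same purchases, the same sales and no larger fixed charges. Each attribute of each product moves by at most $O(r^{-2/(\kappa+1)})$ of its range, regardless of the numbers and volumes of inputs and products. Instances with exponentially spread volumes show that this order is optimal. For $\kappa\ge2$, no polynomial-time computable bound achieves a better order unless P = NP, even without fixed charges.

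## 1 Introduction

In the pooling problem, raw materials are sent to intermediate tanks, called pools, and the contents of the pools are combined into products that must meet quality specifications. All streams leaving a pool have the same composition. This requirement is bilinear, and it makes the problem NP-hard [1, 11]. When opening an arc from an input to a pool incurs a fixed charge, as in the assignment of crude oil cargoes to storage tanks, the problem has binary variables as well.

D'Ambrosio, Linderoth and Luedtke [4] derived valid inequalities for this variant that roughly halved the solution time of a global solver on their test set. All of their inequalities come from a mixed-integer *linear* relaxation, and they proposed the study of such relaxations as a general approach. This raises a basic question. If the mixed-integer linear program (MILP) were solved exactly, how far would we be from solving the nonconvex problem?

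We answer this question for a fixed number $\kappa$ of attributes and pools that come in interchangeable groups, as in a tank farm, with $r$ spare pools in each group. The basic case consists of $r$ identical pools with ample capacity. Scale the input qualities to $[0,1]^\kappa$. Let $z(\tau)$ and $z^R(\tau)$ be the optimal profits of the pooling problem and of its MILP relaxation when every quality bound is shifted by $\tau$. Our main result implies

$$z^R(-\varepsilon)\le z(0)\le z^R(0)\le z(\varepsilon),\qquad \varepsilon=O\big(r^{-2/(\kappa+1)}\big).\tag{1}$$

The nonconvex problem therefore lies between two copies of the same MILP. To obtain an exactly feasible solution, one can tighten the specifications by $\varepsilon$, solve the MILP, and apply a polynomial-time repair that loses no profit.

The order in (1) is sharp. With a smaller constant in $\varepsilon$, the relaxation can overestimate $z(\varepsilon)$ by a constant factor. For $\kappa\ge2$, it is then NP-hard even to compute a number between $z(0)$ and $z(\varepsilon)$. Both lower bounds hold without fixed charges, and both use volumes that span an exponential range.

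Earlier work has mainly strengthened relaxations by convexifying substructures [4, 6, 15, 17]. For the problem without fixed charges, Dey and Gupte [5] proved that the PQ-relaxation is within a factor equal to the number of products, and that this factor is tight. Our guarantee concerns quality and does not depend on the number of products. The elementary guarantee of this kind assigns a pool to each cell of a grid in quality space, which takes order $\varepsilon^{-\kappa}$ pools. We are not aware of an earlier improvement. The correct order turns out to be $\varepsilon^{-(\kappa+1)/2}$, which is smaller for every $\kappa\ge2$.

There are two related lines of work outside pooling. First, a convex body of bounded diameter can be approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-(\kappa-1)/2})$ vertices [3]; see also [7]. Such vertices could serve as pool qualities if purchases were unrestricted, but we must use exactly the material that the relaxed solution buys. Second, merging inputs is a form of quantization in convex order [12]. For the analogous merging of channel outputs, Kartowsky and Tal [13] found the optimal power law for the loss of mutual information. That loss is an average, whereas a specification must hold for every product, however small its volume.

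Our proof counts caps of a shrinking sequence of convex bodies. The idea of counting large caps in the primal space and small caps in the dual space is due to Arya, Arya, da Fonseca and Mount [2], who treat a single body.

Section 2 states the model. Section 3 proves the repair theorem, and Section 4 proves the two lower bounds.

## 2 The Pooling Problem

### 2.1 Mathematical formulation

We use the model of [4], which adds binary variables to the PQ-formulation [18].

#### 2.1.1 Notation

The sets of inputs, pools, outputs and attributes are $I$, $L$, $J$ and $K$, and $\kappa=|K|$. All input-to-pool and pool-to-output arcs are present. Input $i$ has unit cost $c_i$, availability $A_i$ and quality vector $C_i$, scaled so that $C_i\in[0,1]^\kappa$. Output $j$ has unit price $d_j$, demand bound $D_j$ and a vector $P_j$ of upper bounds on quality. Pool $l$ has capacity $S_l$, and opening arc $(i,l)$ costs $f_{il}\ge0$. The variables are:

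- $v_{il}\in\{0,1\}$, indicating that arc $(i,l)$ is open;
- $q_{il}\ge0$, the share of input $i$ in pool $l$;
- $y_{lj}\ge0$, the flow on arc $(l,j)$;
- $w_{ilj}\ge0$, the flow on path $(i,l,j)$.

Throughout, $\kappa$ is fixed, and constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\kappa$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm of a vector, and $\mathbf 1$ for the all-ones vector. Running times refer to rational data.

#### 2.1.2 The PQ-formulation and its relaxation

For $\tau\in\mathbb R$, problem $\mathrm P(\tau)$ is to maximize

$$\sum_{l,j}d_jy_{lj}-\sum_{i,l,j}c_iw_{ilj}-\sum_{i,l}f_{il}v_{il}$$

subject to the following constraints, for all values of the free indices:

$$\sum_{l,j}w_{ilj}\le A_i,\qquad \sum_jy_{lj}\le S_l,\qquad \sum_ly_{lj}\le D_j,$$

$$\sum_iq_{il}\le1,\qquad q_{il}\le v_{il},\qquad \sum_iw_{ilj}=y_{lj},\qquad \sum_jw_{ilj}\le S_lq_{il},$$

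$$\sum_{i,l}C_{ik}w_{ilj}\le(P_{jk}+\tau)\sum_ly_{lj},$$

$$w_{ilj}=q_{il}y_{lj}.\tag{2}$$

Let $Y_{lj}=\min\{S_l,D_j,\sum_iA_i\}$. The MILP relaxation $\mathrm R(\tau)$ keeps $v$ binary and replaces (2) by the McCormick inequalities [16]

$$0\le w_{ilj}\le Y_{lj}q_{il},\qquad w_{ilj}\le y_{lj},\qquad w_{ilj}\ge Y_{lj}q_{il}+y_{lj}-Y_{lj}.\tag{3}$$

The optimal values are $z(\tau)$ and $z^R(\tau)$. Both are nondecreasing in $\tau$, and $z(\tau)\le z^R(\tau)$.

Pools $l$ and $l'$ are *interchangeable* if $S_l=S_{l'}$ and $f_{il}=f_{il'}$ for every $i$. This relation divides $L$ into *groups*. Suppose a solution sends volume $V_\Gamma$ through a group $\Gamma$ whose pools have capacity $S_\Gamma$. The solution *leaves $r$ spare pools* if

$$|\Gamma|\ge r+\lfloor 2V_\Gamma/S_\Gamma\rfloor\qquad\text{for every group }\Gamma.\tag{4}$$

The instance *has $r$ spare pools* if (4) holds with each $V_\Gamma$ replaced by $V=\min\{\sum_iA_i,\sum_jD_j\}$. For a single group, we can take $r=|L|$ if the common capacity exceeds $2V$, and $r=\lceil|L|/2\rceil$ if the total capacity is at least $4V$.

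### 2.2 Example

Take one attribute and four inputs with qualities $0,\ 0.4,\ 0.6,\ 1$ and availabilities $9,1,1,9$. Four outputs have these same qualities as upper bounds, and each has demand bound 20. There are three interchangeable pools of capacity 50.

The relaxation can send all of input $i$ to output $i$ through the first pool, using $q=(9,1,1,9)/20$ and four open arcs. A real pool would deliver quality $0.5$ to every output.

To repair this solution, put the first and last inputs in pools of their own and mix the middle two. This again opens four arcs. If each output draws from the pool containing its own input, the largest error is $0.1$. It is better to let outputs 1 and 2 exchange $0.18$ units, and likewise outputs 3 and 4. The qualities become $0.01,\ 0.41,\ 0.59,\ 0.99$. Exchanges can thus make the error much smaller than the distance between the inputs that were mixed.

## 3 Repairing Relaxed Solutions

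**Theorem 3.1.** *For every $\kappa\ge1$ there is a constant $\gamma_\kappa$ with the following property. Let $r\ge1$ be an integer and put $\varepsilon=\gamma_\kappa r^{-2/(\kappa+1)}$. From any solution of $\mathrm R(\tau)$ that leaves $r$ spare pools, one can compute in polynomial time a solution of $\mathrm P(\tau+\varepsilon)$ such that*

1. *the amount bought of each input and the amount sold of each output are unchanged;*
2. *the total fixed charge does not increase;*
3. *the quality vector of each output with positive flow changes by at most $\varepsilon$ in each coordinate.*

*In particular, (1) holds for every instance that has $r$ spare pools.*

The proof blends the purchased material into a small number of standard *grades*, from which each original quality can be approximately recovered. Grades are introduced as material is used up. We first develop the geometry that bounds their number.

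### 3.1 Caps of nested polytopes

We use John's theorem [10]: for every convex body $T\subset\mathbb R^\kappa$ there are a point $e$ and an ellipsoid $E$ centered at the origin such that

$$e+E\subseteq T\subseteq e+\kappa E.\tag{5}$$

Fix $\delta\in(0,1]$ and let $\lambda=2\kappa+2$. For a nonempty polytope $Q\subseteq[0,1]^\kappa$, let $Q^+=Q+[-\delta,\delta]^\kappa$. For a vector $u$ with $\|u\|_1=1$, define the affine function

$$\psi(x)=1+\frac{\max_{x'\in Q}u\cdot x'-u\cdot x}{\delta}.$$

It is nonnegative on $Q^+$ and vanishes at some point $o\in Q^+$. The *cap* $T=T(Q,u)$ and its *expansion* are

$$T=\{x\in Q^+:\psi(x)\le1\},\qquad \widehat T=\{x\in Q^+:\psi(x)\le\lambda\}.$$

A cap lies in $[-1,2]^\kappa$. It contains an axis-parallel cube of side $\delta$, with one corner at a maximizer of $u\cdot x$ over $Q$. By convexity,

$$x\in Q^+,\ \psi(x)\ge1\quad\Longrightarrow\quad o+\frac{x-o}{\psi(x)}\in T.\tag{6}$$

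Hence $\widehat T\subseteq o+\lambda(T-o)$ and $\operatorname{vol}\widehat T\le\lambda^\kappa\operatorname{vol}T$. The *class* of $T$ is $\lfloor\log_2\operatorname{vol}T\rfloor$.

**Proposition 3.2.** *For every cap $T$ there is a set $N(T)$ of $O(1)$ points that meets every convex body $T'\subseteq\widehat T$ with $\operatorname{vol}T'\ge\frac12\operatorname{vol}T$.*

*Proof.* Let $o_0,\dots,o_\kappa$ be vertices of $\widehat T$ that span a simplex of maximum volume. By Cramer's rule, $\widehat T$ lies in the parallelepiped

$$H=\Big\{o_0+\sum_{k=1}^{\kappa}t_k(o_k-o_0):-1\le t_k\le1\Big\},$$

and $\operatorname{vol}H\le2^\kappa\kappa!\,\lambda^\kappa\operatorname{vol}T$. Map $H$ affinely onto the unit cube. The image of $T'$ has volume $\Omega(1)$, so by (5) it contains an ellipsoid of volume $\Omega(1)$. Every semiaxis of this ellipsoid is at most $\sqrt\kappa$, so the shortest is $\Omega(1)$. A grid in the unit cube, with mesh depending only on $\kappa$, therefore meets the image of $T'$. Let $N(T)$ be the preimage of this grid. □

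**Proposition 3.3.** *Let $[0,1]^\kappa\supseteq Q_1\supseteq\dots\supseteq Q_n$ be nonempty polytopes, and let $T_t$ be a cap of the form $T(Q_t,u_t)$. Suppose that $T_{t'}\not\subseteq\widehat T_t$ whenever $t<t'$ and the two caps have the same class. Then $n=O(\delta^{-(\kappa+1)/2})$.*

*Proof.* Let $\psi_t$ be the function defining $T_t$, and let $e_t,E_t$ satisfy (5) for $T_t$. Consider one class, with volumes in $[\nu,2\nu)$. We bound its size in two ways. In both arguments, $t<t'$ are members of this class, so $T_{t'}\subseteq Q_{t'}^+\subseteq Q_t^+$.

*Packing points.* We claim that the sets $e_t+\frac12E_t$ are pairwise disjoint. Suppose that $x$ belongs to the sets for $t$ and $t'$. Then $\psi_t(x)\le1$, and $\psi_t\ge0$ on $x+\frac12E_{t'}\subseteq T_{t'}$. By symmetry of $E_{t'}$, the linear part of $\psi_t$ has absolute value at most 2 on $E_{t'}$. Since $T_{t'}\subseteq x+(\kappa+\frac12)E_{t'}$, we get $\psi_t\le2\kappa+2=\lambda$ on $T_{t'}$. Thus $T_{t'}\subseteq\widehat T_t$, a contradiction.

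These disjoint sets lie in $[-1,2]^\kappa$, and each has volume at least $\nu/(2\kappa)^\kappa$. The class therefore has $O(1/\nu)$ members.

*Packing affine functions.* Identify an affine function with its coefficient vector in $\mathbb R^{\kappa+1}$. Let $\Xi_t$ be the set of affine functions whose absolute value is at most $\frac14$ on $T_t$.

The set $\Xi_t$ contains every function $\xi_0+g\cdot(x-e_t)$ with $-\frac18\le\xi_0\le\frac18$ and $g\in\frac1{8\kappa}E_t^\circ$, where $E_t^\circ$ is the polar ellipsoid. The product $\operatorname{vol}E_t\cdot\operatorname{vol}E_t^\circ$ depends only on $\kappa$, so $\operatorname{vol}\Xi_t=\Omega(1/\nu)$.

Since $T_t\subseteq[-1,2]^\kappa$ contains a cube of side $\delta$, each coefficient of a function in $\Xi_t$ is at most $2/\delta$ in absolute value. The same is true of $\psi_t$. Hence

$$\psi_t+\Xi_t\subseteq[-4/\delta,4/\delta]^{\kappa+1}.$$

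We claim that these sets are also pairwise disjoint. Suppose that $\psi_t+\xi=\psi_{t'}+\xi'$ with $\xi\in\Xi_t$ and $\xi'\in\Xi_{t'}$. Take $x\in T_{t'}$ with $\theta=\psi_t(x)\ge1$, and let $o\in T_t$ be a zero of $\psi_t$. By (6),

$$\xi(x)=\theta\,\xi\Big(o+\frac{x-o}{\theta}\Big)-(\theta-1)\xi(o)\ge-\frac\theta2.$$

Consequently $\theta/2\le\psi_t(x)+\xi(x)=\psi_{t'}(x)+\xi'(x)\le\frac54$. So $\psi_t\le\frac52\le\lambda$ on $T_{t'}$, which is again a contradiction. Comparing volumes, the class has $O(\nu\delta^{-(\kappa+1)})$ members.

Use the first bound when $\nu\ge\delta^{(\kappa+1)/2}$ and the second otherwise. As $\nu$ ranges over powers of two, both sums are geometric and are $O(\delta^{-(\kappa+1)/2})$. □

### 3.2 Standard grades

Consider *parcels* $a=1,\dots,n$ with volumes $m_a>0$ and qualities $x_a\in[0,1]^\kappa$. Algorithm 1 constructs a set $Z\subset\mathbb R^\kappa$ of grades. Parcel $a$ contributes volume $F_{as}$ to grade $s$ and receives volume $G_{sa}$ in return. Each round performs a balanced exchange until some parcel is exhausted, in the spirit of top trading cycles [19].

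Let $U$ be a set of $O(\delta^{-(\kappa-1)})$ rational vectors on the $\ell_1$ unit sphere such that every point of that sphere is within $\ell_1$ distance $\delta/2$ of $U$.

**Algorithm 1.** Start with $Z=\emptyset$, $F=0$, $G=0$ and remaining volumes $\mu=m$. Repeat the following steps while $\mu\ne0$.

1. Let $\mathcal A=\{a:\mu_a>0\}$ and $Q=\operatorname{conv}\{x_a:a\in\mathcal A\}$.
2. For each $u\in U$ in turn, if $T(Q,u)\cap Z=\emptyset$, add $N(T(Q,u))$ to $Z$. Afterwards let $Z'=Z\cap Q^+$.
3. For each $a\in\mathcal A$, choose convex weights $(\beta_{as})_{s\in Z'}$ with $\|\sum_s\beta_{as}s-x_a\|\le\delta$.
4. For each $s\in Z'$, choose convex weights $(\alpha_{sa})_{a\in\mathcal A}$ with $\|\sum_a\alpha_{sa}x_a-s\|\le\delta$.
5. Choose a nonzero row vector $\sigma\ge0$, indexed by $\mathcal A$, with $\sigma\beta\alpha=\sigma$. Scale it to be as large as possible subject to $\sigma\le\mu$, and let $\omega=\sigma\beta$.
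6. Add $\omega_s\alpha_{sa}$ to $F_{as}$, add $\sigma_a\beta_{as}$ to $G_{sa}$, and subtract $\sigma$ from $\mu$.

**Proposition 3.4.** *Algorithm 1 stops after at most $n$ rounds, with $|Z|=O(\delta^{-(\kappa+1)/2})$. Its output satisfies*

$$\sum_sF_{as}=\sum_sG_{sa}=m_a,\qquad \sum_aF_{as}=\sum_aG_{sa}=:M_s.\tag{7}$$

*Discard the grades with $M_s=0$, and let $p_s=\sum_aF_{as}x_a/M_s$. Then*

$$\Big\|\sum_sG_{sa}p_s-m_ax_a\Big\|\le2\delta m_a\qquad\text{for every }a.\tag{8}$$

*The running time is polynomial in $1/\delta$ and the encoding length.*

*Proof.* We first check that each step can be carried out. After Step 2, every cap $T(Q,u)$ with $u\in U$ meets $Z'$. If Step 3 failed for $a$, separation would give a vector $u'$ with $\|u'\|_1=1$ and $u'\cdot(x_a-s)>\delta$ for all $s\in Z'$. Choose $u\in U$ with $\|u-u'\|_1\le\delta/2$, and choose $s\in Z'\cap T(Q,u)$. Then $u\cdot(x_a-s)\le0$ and $\|x_a-s\|\le2$, so $u'\cdot(x_a-s)\le\delta$, a contradiction.

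Step 4 is possible because $Z'\subseteq Q^+$. Step 5 is possible because the stochastic matrix $\beta\alpha$ has a stationary vector. Each round exhausts a parcel, so there are at most $n$ rounds.

List, in order, the caps that cause an addition in Step 2. Their polytopes are nested. Suppose that $T'$ follows $T$ in this list and has the same class. Then $T'$ misses $N(T)$ and $\operatorname{vol}T'>\frac12\operatorname{vol}T$, so $T'\not\subseteq\widehat T$ by Proposition 3.2. Proposition 3.3 now gives the bound on $|Z|$.

Since $\omega=\sigma\beta$ and $\omega\alpha=\sigma$, in each round parcel $a$ both gives and receives $\sigma_a$, and grade $s$ both receives and gives $\omega_s$. Summing over rounds proves (7).

Each batch added to grade $s$ has mean quality within $\delta$ of $s$, so $\|p_s-s\|\le\delta$. Step 3 gives $\|\sum_sG_{sa}s-m_ax_a\|\le\delta m_a$. Together these prove (8).

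It remains to bound the sizes of the numbers. Each grade is computed in fixed dimension from the points $x_a$, a vector in $U$ and $\delta$, so its encoding length is polynomial. Choose $\alpha$, $\beta$ and the normalized stationary vector as basic solutions of their linear systems. These systems do not involve $\mu$, so their solutions also have polynomial length. Finally, select one parcel exhausted in each round. The volume equations of these parcels form a nonsingular triangular system for the scaling factors, which therefore have polynomial length as well. □

### 3.3 Preserving the fixed charges

Algorithm 1 may divide a parcel among many grades, which would open many arcs. The next proposition removes this splitting. It uses the standard basic-solution argument for assignment problems, as in [14].

**Proposition 3.5.** *For every integer $r\ge1$, one can compute in polynomial time a partition of the parcels into at most $r$ parts, together with numbers $\pi_{ba}\ge0$, as follows. If part $b$ has volume $\bar m_b$ and mean quality $\bar x_b$, then*

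$$\sum_a\pi_{ba}=\bar m_b,\qquad \sum_b\pi_{ba}=m_a,\qquad \Big\|\sum_b\pi_{ba}\bar x_b-m_ax_a\Big\|\le\gamma_\kappa r^{-2/(\kappa+1)}m_a.\tag{9}$$

*Proof.* If $r\ge n$, use singletons. Otherwise, choose $\delta$ to be the reciprocal of an integer, with $\delta=\Theta(r^{-2/(\kappa+1)})$, so that Proposition 3.4 guarantees $(\kappa+2)|Z|\le r$. This is possible once $r$ exceeds a constant depending on $\kappa$. For smaller $r$, a single part has error at most $m_a$, which suffices if $\gamma_\kappa$ is large enough.

Run Algorithm 1 and take a vertex $F'$ of the nonempty polytope

$$F'\ge0,\qquad \sum_sF'_{as}=m_a,\qquad \sum_aF'_{as}=M_s,\qquad \sum_aF'_{as}x_a=M_sp_s.$$

This vertex has at most $n+(\kappa+1)|Z|$ positive entries, and each parcel accounts for at least one. Thus at most $(\kappa+1)|Z|$ parcels are split. Make each split parcel a part by itself, and group the other parcels by their grade. There are at most $(\kappa+2)|Z|\le r$ parts.

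Let $B_{bs}=\sum_{a\in b}F'_{as}$. Every part is either a single parcel or is assigned entirely to one grade. Hence

$$\sum_sB_{bs}=\bar m_b,\qquad \sum_bB_{bs}=M_s,\qquad \sum_bB_{bs}\bar x_b=M_sp_s.$$

Set $\pi_{ba}=\sum_sB_{bs}G_{sa}/M_s$. The two equations in (9) follow from (7). Also $\sum_b\pi_{ba}\bar x_b=\sum_sG_{sa}p_s$, so the inequality follows from (8). □

*Proof of Theorem 3.1.* Treat each group $\Gamma$ separately. Every arc $a=(i,l)$ with $l\in\Gamma$ and positive flow defines a parcel with quality $x_a=C_i$ and volume $m_a=\sum_jw_{ilj}$. Such an arc is open, and $m_a\le S_\Gamma$. Write $w_{aj}=w_{ilj}$, and apply Proposition 3.5.

Pack the parcels of each part into pools without splitting them, starting a new pool whenever the next parcel does not fit. Two consecutive pools of a part together hold more than $S_\Gamma$, so part $b$ uses at most $1+2\bar m_b/S_\Gamma$ pools. The total is at most $r+\lfloor2V_\Gamma/S_\Gamma\rfloor\le|\Gamma|$.

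Each parcel needs one open arc. By interchangeability, that arc has the same fixed charge as the original one. Thus purchases are unchanged and fixed charges do not increase.

Let output $j$ draw the volume $\sum_a\pi_{ba}w_{aj}/m_a$ from part $b$, divided among the pools of that part in proportion to their contents. By (9), this empties every pool exactly and gives output $j$ its original volume $\sum_aw_{aj}$ from $\Gamma$. The attribute content delivered to $j$ is

$$\sum_a\frac{w_{aj}}{m_a}\sum_b\pi_{ba}\bar x_b.$$

It differs from the original content $\sum_aw_{aj}x_a$ by at most $\varepsilon\sum_aw_{aj}$ in each coordinate. Summing over groups proves assertion 3.

Finally, let the new $q$ record the actual composition of each pool, with zeros for empty pools, and define the new $w$ by (2). All constraints of $\mathrm P(\tau+\varepsilon)$ hold. □

Because assertion 3 is two-sided, the same repair handles lower bounds on attributes. It also applies to sparse networks in which the pools of a group have the same neighbors.

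Neither hypothesis on the pools can simply be dropped. In the example of Section 2.2, suppose that every pool but the first has prohibitive fixed charges. Then adding such pools does nothing to reduce the error. Similarly, suppose that a relaxed solution fills every pool and its only clean input is much smaller than a pool. Any true solution with the same purchases must then heavily dilute that input.

For arbitrary instances, Proposition 3.5 can still be applied to each pool separately. It gives the same error bound if each pool may be divided into $r$ compartments of freely chosen sizes, with each open arc feeding one compartment.

## 4 Tightness Results

Let $\gamma'_\kappa=1/(19200\kappa^2)$. The instances in this section have zero input costs, zero fixed charges and $r$ interchangeable pools of capacity greater than $2V$. In particular, they have $r$ spare pools.

### 4.1 A lower bound for the relaxation

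**Theorem 4.1.** *For every $\kappa\ge1$ and $r\ge8$, there is such an instance with*

$$z\big(\gamma'_\kappa r^{-2/(\kappa+1)}\big)\le\Big(1-\frac1{800}\Big)z^R(0),\qquad z^R(0)>0.$$

The construction uses a long sequence of qualities, each of which is cleaner than all its predecessors in some weighted average of the attributes.

Given $n$, let $N=\lceil n^{1/(\kappa+1)}\rceil$ and $\eta=1/(48\kappa^2N^2)$. Since $N\le2n^{1/(\kappa+1)}$,

$$\eta/100\ge\gamma'_\kappa n^{-2/(\kappa+1)}.\tag{10}$$

For $\ell\in\{0,\dots,N^2-1\}$ and $t\in\{0,1/N,\dots,(N-1)/N\}^{\kappa-1}$, define

$$\zeta(\ell,t)=\frac1{4\kappa}\Big(\mathbf1-t,\ |t|^2+\frac{\ell}{N^2}\Big)\in[0,\tfrac14]^\kappa,\qquad u(t)=\frac{(2t,1)}{\|(2t,1)\|_1}.$$

We have $\|(2t,1)\|_1\le2\kappa$ and

$$4\kappa\,(2t,1)\cdot\big(\zeta(\ell',t')-\zeta(\ell,t)\big)=|t'-t|^2+\frac{\ell'-\ell}{N^2}.$$

Order these $N^{\kappa+1}$ points by nonincreasing $\ell$ and keep the first $n$. We obtain points $\zeta_h$ and vectors $u_h\ge0$ with $\|u_h\|_1=1$ such that

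$$u_h\cdot(\zeta_{h'}-\zeta_h)\ge6\eta\qquad\text{for }h'<h.\tag{11}$$

Let $\rho=\eta/(10^4r)$ and $m_h=\rho^h$. For $h=1,\dots,n$, *block $h$* consists of

- two inputs with qualities $\zeta_h$ and $\zeta_h+3\eta\mathbf1$, each with availability $m_h$;
- two outputs with quality bounds $\zeta_h+\eta\mathbf1$ and $\zeta_h+2\eta\mathbf1$, each with demand bound $m_h$.

Blending the two inputs in the ratios $2:1$ and $1:2$ meets both demands exactly. A block is *served* if each of its outputs receives at least $0.99m_h$.

**Proposition 4.2.** *Consider an instance with $r$ pools that contains these blocks, any further outputs, and any further inputs with qualities in $[\frac12,1]^\kappa$. If a solution of $\mathrm P(\eta/100)$ serves block $h$, then at least two pools have throughput in $[m_h/(100r),\,10m_h]$. These intervals are disjoint for different $h$.*

*Proof.* Disjointness follows from $10\rho<1/(100r)$.

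Measure volume in units of $m_h$, and call $u_h\cdot(x-\zeta_h)/\eta$ the *level* of a quality $x$. The two inputs of block $h$ have levels 0 and 3. Inputs of earlier blocks have level at least 6 by (11), as do the further inputs because $6\eta\le\frac14$. Inputs of later blocks have level at least $-1/\eta$ and total availability at most $4\rho$.

The *load* of a quantity of material is its volume times its mean level. Since $4\rho(6+1/\eta)\le0.01$, any portion of the purchased material with volume $W$ has load at least

$$\max\{0,\ 3W-3,\ 6W-9\}-0.01.\tag{12}$$

Call a pool small, medium or large according as its throughput is below, inside or above $[1/(100r),10]$. The small pools hold at most $0.01$ in total. By (12), each large pool has level greater than 5.

Suppose that there is at most one medium pool. Since $u_h\ge0$ and $\|u_h\|_1=1$, the specifications bound the loads of the two outputs by $1.01$ and $2.01$. Let $W'$ be the total volume that these outputs receive from large pools. Applying (12) to the rest of their material gives

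$$3.02\ge5W'+3(1.98-W')-3.01,$$

so $W'\le0.05$.

There must therefore be a medium pool, and its throughput is at least $1.98-0.05-0.01=1.92$. By (12), its level is at least $3-3.01/1.92>1.4$. The first output receives at least $0.99-0.05-0.01=0.93$ from it. The load of that output is then at least $0.93\cdot1.4-0.01>1.01$, a contradiction. □

*Proof of Theorem 4.1.* Take $n=\lfloor3r/4\rfloor$ blocks and $r$ pools of capacity 1. Give both outputs of block $h$ the price $1/m_h$.

In the relaxation, set $v_{il}=1$ and $q_{il}=1/(2n)$, and divide the exact blends of each block equally among the $r$ pools. For an output $j$ of block $h$, we have $Y_{lj}=m_h$, $y_{lj}=m_h/r$ and

$$w_{ilj}\le\frac{2m_h}{3r}\le\frac{m_h}{2n}=Y_{lj}q_{il}.$$

The last inequality of (3) has a nonpositive right-hand side. For an input of block $h$, we have $\sum_jw_{ilj}=m_h/r\le1/(2n)=S_lq_{il}$. The other constraints are immediate. All demands are met, so $z^R(0)=2n$.

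By Proposition 4.2, a solution of $\mathrm P(\eta/100)$ serves at most $r/2$ blocks. For $r\ge8$, this is at most $3n/4$. Each unserved block loses at least $0.01$ in revenue, so $z(\eta/100)\le2n-n/400$. The theorem follows from (10) and $n\le r$. □

The relaxed solution above has integral $v$. It is therefore not removed by any inequality valid for the MILP relaxation, including those of [4].

### 4.2 A lower bound for polynomial-time algorithms

Without fixed charges, $z^R(0)$ is the value of a linear program. By (1), we can then compute in polynomial time a number between $z(0)$ and $z(\gamma_\kappa r^{-2/(\kappa+1)})$. Our last result shows that, for $\kappa\ge2$, only the constant can be improved unless P = NP.

**Theorem 4.3.** *Fix $\kappa\ge2$. Given a target $z^*$ and an instance with $r$ interchangeable pools of capacity greater than $2V$ and no fixed charges, with data encoded in binary, it is NP-hard to distinguish between*

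$$z(0)\ge z^*\qquad\text{and}\qquad z\big(\gamma'_\kappa r^{-2/(\kappa+1)}\big)<z^*.$$

*Proof.* Vertex cover is NP-complete on planar graphs of maximum degree three [8]. Such a graph can be drawn in polynomial time on an integer grid of polynomial size, with its edges drawn as internally disjoint grid paths [9, 20].

*Preparing the graph.* Subdivide each edge at every grid point on its path, and double all coordinates. If an edge has received an odd number of new vertices, add one more at the midpoint of one of its segments. Subdividing an edge twice raises the vertex cover number by exactly one.

We thus obtain an equivalent question: does a graph of maximum degree three, with edge set $\mathcal E$ and vertices in $\{0,\dots,M\}^2$, have a cover of size at most $k$? Here $M$ is polynomially bounded. No vertex has two odd coordinates, so the midpoint of each edge is strictly closer to its endpoints than to any other vertex. The differences between the squared distances are integers, and hence are at least 1.

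Scale the drawing onto $[\frac12,1]^2$, and set any remaining coordinates to $\frac12$. Let $s_a$ be the position of vertex $a$, let $x_e$ be the midpoint of edge $e$, and put $\Delta=1/(4M^2)$. Define

$$\phi_a(x)=2(s_a-\mathbf1)\cdot x-|s_a|^2+3\kappa,\qquad \phi=\max_a\phi_a.$$

The function $\phi$ is convex, nonincreasing in each coordinate, and $\kappa$-Lipschitz in the maximum norm. On $[0,1]^\kappa$, every $\phi_a$ takes values in $[\kappa,3\kappa]$. Since $\phi_a(x)-\phi_b(x)=|x-s_b|^2-|x-s_a|^2$,

$$\phi_a(x_e)=\phi(x_e)\ \text{ if }a\in e,\qquad \phi_a(x_e)\le\phi(x_e)-\Delta\ \text{ if }a\notin e.\tag{13}$$

*The instance.* For each edge $e$, create an input with quality $x_e$ and availability 1. For each vertex $a$ and each nonempty set $\mathcal E'$ of edges incident to $a$, create a *graph output*. Its demand bound is $|\mathcal E'|$, its quality bound $P$ is the mean of the points $x_e$ with $e\in\mathcal E'$, and its price is $\phi(P)$. By (13) and convexity, this price is the mean of the corresponding values $\phi(x_e)$.

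Let $\bar V=|\mathcal E|+1$ and $\Lambda=400\kappa\bar V$. Choose a polynomially bounded $n$ for which $\eta\le\Delta/(\kappa\bar V)$, and set $r=k+2n$. Add the $n$ blocks of Section 4.1, with price $\Lambda/m_h$ for the outputs of block $h$. The total availability is at most $\bar V$. Give each pool capacity $3\bar V$, and set

$$z_0=\sum_e\phi(x_e),\qquad z^*=z_0+2n\Lambda.$$

All data have polynomial encoding length.

*If a cover exists.* Assign each edge to an endpoint in the cover. For each such vertex, mix its assigned inputs in one pool and sell the mixture to the corresponding graph output. This earns $z_0$ with at most $k$ pools. Two further pools per block meet all block demands. Hence $z(0)\ge z^*$.

*If no cover exists.* Put $\tau=\eta/100$, and suppose that a solution of $\mathrm P(\tau)$ earns at least $z^*$. The graph outputs must then earn at least $z_0$. They can earn at most $3\kappa\bar V$, whereas an unserved block loses at least $\Lambda/100=4\kappa\bar V$. So every block is served. Proposition 4.2 identifies $2n$ distinct pools with total throughput at most $20\sum_hm_h\le40\rho$. Only $k$ other pools remain.

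For each nonempty pool $l$, choose a vertex $a(l)$ such that $\phi_{a(l)}$ equals $\phi$ at the quality of that pool. If a graph output receives quality $x\le P+\tau\mathbf1$, its price satisfies $\phi(P)\le\phi(x)+\kappa\tau$. By Jensen's inequality and the positivity of $\phi$ on the cube, the graph outputs earn at most

$$\sum_{i,l,j}w_{ilj}\,\phi_{a(l)}(C_i)+\kappa\tau\bar V.\tag{14}$$

The block inputs contribute at most $12\kappa\rho$ to the sum, and the input of an edge $e$ contributes at most $\phi(x_e)$.

The vertices chosen for the $k$ other pools miss some edge $e$. At most $40\rho$ units of its input enter the $2n$ identified pools. The rest is either unused or subject to the second case of (13), and so loses at least $\Delta$ per unit. Thus (14) is at most

$$z_0-(1-40\rho)\Delta+12\kappa\rho+\kappa\tau\bar V\le z_0-0.99\Delta+0.01\Delta+0.01\Delta<z_0,$$

a contradiction. Hence $z(\tau)<z^*$. By (10) and $r\ge n$, we have $\gamma'_\kappa r^{-2/(\kappa+1)}\le\tau$, which completes the proof. □

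We have not optimized the dependence of the constants on $\kappa$. The lower bounds use the geometric volumes $m_h=\rho^h$, so they do not determine the best order when the ratio of the largest volume to the smallest is bounded. The upper bound holds for all volumes.
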